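\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On The Complexity of Making Subgradients Small for Non-smooth Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasar-convex functions can be minimized at convex rates, but the regularization technique that makes gradients of convex functions small does not apply to them. In this paper we determine, up to constant factors, the dimension-free complexity of finding stationary points of $G$-Lipschitz $\gamma$-quasar-convex functions from initial distance $R$. Getting within distance $\delta$ of an $\epsilon$-stationary point takes $\Theta(G^2R^2/(\gamma^2\delta^2\epsilon^2))$ queries, with or without randomization. Finding a $(\delta,\epsilon)$-Goldstein stationary point deterministically takes $\Theta(G^2R^2/(\delta^2\epsilon^2))$ queries, whatever the value of $\gamma$. With randomization it takes $\Theta(G^2\epsilon^{-2}(R/(\gamma\delta))^{2/3})$ queries for small $\delta$ and $\epsilon$, unless $\delta$ is exponentially small in $G^2/\epsilon^2$. For convex functions the dependence on $1/\delta$ is polylogarithmic, so star-convex functions are much harder in all three tasks. We also prove that the exception is real: for fixed $\epsilon$, a new extrapolation method finds Goldstein stationary points of any Lipschitz function that is bounded below with $o(1/\delta)$ queries.
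\end{abstract}

\section{Introduction}

We study first order methods for a Lipschitz function $f:\R^d\to\R$ that need not be smooth or convex. The goal is to locate a place where $f$ has small subgradients.

Even for convex $f$, no finite number of queries guarantees hitting a point with a small subgradient \citep{KSb}. Two relaxations are therefore used. A \textit{near-stationary} point is within distance $\delta$ of a point with a subgradient of norm at most $\epsilon$. At a \textit{Goldstein stationary} point, only a convex combination of subgradients from the $\delta$-ball has to be small \citep{Gold,Zhang}. For general Lipschitz functions, near-stationary points cannot be found at any dimension-free rate \citep{KSa}, and neither can Goldstein stationary points if the algorithm is deterministic \citep{Jordan,TS}. Randomized algorithms find Goldstein stationary points with $\Oh(\delta^{-1}\epsilon^{-3})$ queries. Lower bounds of this order were given by \citet{CMO} for stochastic gradients and by \citet{Korn} for exact gradients.

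It is natural to ask how much a benign landscape helps. \textit{Quasar-convexity} \citep{Hardt,Hinder} asks for a weakened convexity inequality towards a single minimizer, and this is enough for convex rates in function value. \citet{Jin} studied the problem of making the gradient small for this class. His approach has two stages: reduce the function value, then switch to a general non-convex method. He noted that the faster regularization approach for convex functions \citep{Nest,AZ} breaks down, and asked whether the two-stage approach is optimal. His stationarity results concern smooth functions. For non-smooth quasar-convex functions he bounded the function value.

In this paper we answer the non-smooth form of this question, and determine the complexity of both relaxations. The table lists the number of queries. The quasar-convex entries hold for $\epsilon\le cG$ and $\delta\le cR$, and the entry marked $\dagger$ holds in the range \eqref{range}.

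\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lcc}
\toprule
 & \multicolumn{2}{c}{Lipschitz Quasar-Convex Function}\\
 & Deterministic & Randomized or Stochastic\\ \midrule
Near-Stationary Point & $\Theta\Big(\frac{G^2}{\epsilon^2}\big(\frac{R}{\gamma\delta}\big)^2\Big)$ & $\Theta\Big(\frac{G^2}{\epsilon^2}\big(\frac{R}{\gamma\delta}\big)^2\Big)$\\
 & (Theorems \ref{near_up}, \ref{near_low}) & (Theorems \ref{near_up}, \ref{near_low})\\ \midrule
Goldstein Stationary Point & $\Theta\Big(\frac{G^2}{\epsilon^2}\big(\frac{R}{\delta}\big)^2\Big)$ & $\Theta\Big(\frac{G^2}{\epsilon^2}\big(\frac{R}{\gamma\delta}\big)^{2/3}\Big)^{\dagger}$\\
 & (Theorems \ref{det_up}, \ref{det_low}) & (Theorems \ref{rand_up}, \ref{rand_low})\\ \midrule
 & \multicolumn{2}{c}{Lipschitz Convex Function}\\ \midrule
Either Criterion & \multicolumn{2}{c}{$\Oh\big(\frac{G^2}{\epsilon^2}\log^3\frac{R}{\delta}\big)$ \quad (Theorem \ref{convex})}\\
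\bottomrule
\end{tabular}
\end{center}

Thus quasar-convexity removes both impossibility results, but it does not give the convex rates, even when $\gamma=1$. The entry $\dagger$ is attained by the two-stage approach, so no substitute for regularization can improve on that approach there. Theorem \ref{extra} shows that the rate $\dagger$ can be beaten once $\log\frac{R}{\gamma\delta}$ is much larger than $G^2/\epsilon^2$.

The upper bounds in the table are assembled from known tools. Our main contributions are the three lower bounds and the algorithm of Section \ref{sec_ext}. The lower bounds rest on a reduction that places a hard non-convex function on a plateau of a quasar-convex function.

\section{Preliminaries}

For a Lipschitz function $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$. We write $\Ball(x,\delta)$ for the closed Euclidean ball and put $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\Ball(x,\delta)}\partial f(y)$.

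\begin{definition}
(Quasar-convexity) Let $\gamma\in[0,1]$. A Lipschitz function $f$ is $\gamma$-quasar-convex w.r.t.\ a global minimizer $x^*$ if
\begin{equation}\label{qc}
\ip{g}{x-x^*}\ge\gamma\,(f(x)-f(x^*))\qquad\text{for all $x$ and all $g\in\partial f(x)$.}
\end{equation}
When $\gamma=1$ we call $f$ star-convex.
\end{definition}

\begin{definition}
A point $x$ is $(\delta,\epsilon)$-near-stationary if $\dist(0,\partial f(y))\le\epsilon$ for some $y\in\Ball(x,\delta)$. It is $(\delta,\epsilon)$-Goldstein stationary if $\dist(0,\partial_\delta f(x))\le\epsilon$.
\end{definition}

The first property implies the second. We use three oracles.

\textbf{Exact Oracle.} It returns $f(x)$ and some $g\in\partial f(x)$, with $g=\nabla f(x)$ if $f$ is differentiable at $x$. Our algorithms use this oracle unless stated otherwise.

\textbf{Stochastic Oracle.} It returns a random vector whose mean is such a $g$ and whose second moment is at most $G^2$.

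\textbf{Local Oracle.} It reveals the germ of $f$ at $x$, that is, $f$ up to agreement on some neighborhood of $x$. All our lower bounds are proved for this oracle, so they apply to the other two.

Complexities are worst-case over all dimensions, and randomized algorithms must succeed with probability $2/3$. Appendix \ref{setup} gives the details.

\subsection{Notations}

Algorithms start at $x_0=0$, the function $f$ is $G$-Lipschitz, and $\|x^*\|\le R$. We always assume $0<\epsilon\le G$ and $0<\delta\le R$, and we assume $\gamma>0$ unless $\gamma=0$ is explicitly allowed. The letter $c$ denotes a small positive numerical constant, and $\Oh,\Omega,\Theta$ hide only numerical constants. We write $a_+=\max\{a,0\}$. Once $x^*$ is fixed, a dot denotes the \textit{radial derivative}:
\[
\dot h(x)=\ip{\nabla h(x)}{x-x^*}.
\]

We use two standard facts without further comment. First, two Lipschitz functions have the same gradient almost everywhere (a.e.) on the set where they agree. A maximum or minimum can therefore be differentiated a.e.\ through any active piece. Second, any null set may be ignored in the definition of $\partial f$ \citep[Theorem 2.5.1]{Clarke}. Hence it suffices to check \eqref{qc} a.e. Likewise, if $\ip{\nabla f}{u}\ge a>0$ a.e.\ on a ball about $x$ of radius larger than $\delta$, then $\dist(0,\partial_\delta f(x))\ge a/\|u\|$.

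\section{Convergence Results for Non-smooth Quasar-Convex Functions}

\subsection{Deterministic Setting}

We first recall the guarantee for the subgradient method $x_{t+1}=x_t-\alpha g_t$ with $\alpha=R/(G\sqrt T)$ \citep[Section 5]{Jin}. Expanding $\|x_{t+1}-x^*\|^2$ and using \eqref{qc} gives
\begin{equation}\label{sg}
\frac1T\sum_{t<T}\big(f(x_t)-f(x^*)\big)\le\frac1{\gamma T}\sum_{t<T}\ip{g_t}{x_t-x^*}\le\frac{GR}{\gamma\sqrt T}.
\end{equation}

\begin{theorem}\label{near_up}
For $G$-Lipschitz $\gamma$-quasar-convex functions, the subgradient method finds a $(\delta,\epsilon)$-near-stationary point with $\Oh\big(\frac{G^2R^2}{\gamma^2\delta^2\epsilon^2}\big)$ queries.
\end{theorem}

\begin{proof}
By \eqref{sg} the best iterate $x$ has $f(x)-f(x^*)\le\delta\epsilon$. As in the variational principle of \citet{Eke}, let $y$ minimize $f+\epsilon\|\cdot-x\|$. Then $\epsilon\|y-x\|\le f(x)-f(y)\le\delta\epsilon$, and optimality of $y$ gives $\dist(0,\partial f(y))\le\epsilon$.
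\end{proof}

For Goldstein stationarity the dependence on $\gamma$ can be removed. The idea is to find a hyperplane that separates the current point from $x^*$ with a margin, as in projection methods for variational inequalities \citep{SS}.

\begin{algorithm}[ht]
\caption{Anchored subgradient method}\label{anchor}
\KwIn{initial point $x$, parameters $G,\delta,\epsilon$; set $m=\lceil4G^2/\epsilon^2\rceil$, $\alpha=\delta/(G\sqrt m)$}
\While{true}{
$y_1\gets x$\;
\For{$i\gets1$ \KwTo $m$}{query $g_i\in\partial f(y_i)$ and set $y_{i+1}\gets\operatorname{Proj}_{\Ball(x,\delta)}(y_i-\alpha g_i)$\;}
$\bar g\gets\frac1m\sum_ig_i$\;
\lIf{$\|\bar g\|\le\epsilon$}{\Return $x$}
$x\gets x-\frac\delta2\,\bar g/\|\bar g\|$\;}
\end{algorithm}

\begin{theorem}\label{det_up}
For every $\gamma\in[0,1]$, Algorithm \ref{anchor} finds a $(\delta,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz $\gamma$-quasar-convex function with $\Oh\big(\frac{G^2R^2}{\delta^2\epsilon^2}\big)$ queries.
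\end{theorem}

\begin{proof}
The output is correct because $\bar g\in\partial_\delta f(x)$. Suppose that $\|\bar g\|>\epsilon$, and let $u=x-\delta\bar g/\|\bar g\|$. Expanding $\|y_{i+1}-u\|^2$ gives $\frac1m\sum_i\ip{g_i}{y_i-u}\le G\delta/\sqrt m\le\delta\epsilon/2$. By \eqref{qc}, $\frac1m\sum_i\ip{g_i}{y_i-x^*}\ge0$. Subtracting yields $\ip{\bar g}{u-x^*}\ge-\delta\epsilon/2$, so $\ip{\bar g}{x-x^*}\ge\delta\|\bar g\|/2$. The update therefore lowers $\|x-x^*\|^2$ by at least $\delta^2/4$, which can happen at most $4R^2/\delta^2$ times.
\end{proof}

\subsection{Randomized and Stochastic Settings}

The next lemma is a version of the descent step of \citet{Zhang} and \citet{Davis}.

\begin{lemma}\label{step}
Let $f$ be any $G$-Lipschitz function. Given $x$, a randomized procedure with $\Oh(G^2/\epsilon^2)$ expected queries either certifies that $x$ is $(\delta,\epsilon)$-Goldstein stationary, or returns $x'$ and $f(x')$ with $\|x'-x\|\le\delta$ and $f(x')\le f(x)-\delta\epsilon/8$.
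\end{lemma}

\begin{proof}
Start with $w_1\in\partial f(x)$. If $\|w_i\|\le i\epsilon$, then $w_i/i\in\partial_\delta f(x)$ is a certificate. Otherwise draw $u$ uniformly from $\Ball(0,1)\cap\Ball(w_i/\|w_i\|,\epsilon/(8G))$, and return $x-\delta u$ if it gives the required decrease. If it does not, query $g$ at a uniform point of the segment $[x,x-\delta u]$ and put $w_{i+1}=w_i+g$.

For almost every $u$, the function $f$ is differentiable a.e.\ on this segment. Conditionally on $w_i$ and $u$ we thus have $\E\ip gu=(f(x)-f(x-\delta u))/\delta<\epsilon/8$, so $\E\ip g{w_i}\le\epsilon\|w_i\|/4$. Let $e_i=\E\|w_i\|^2$, with $w_i=0$ if the procedure stopped before forming it. Then $e_{i+1}\le e_i+\frac\epsilon2\sqrt{e_i}+G^2$, and induction gives $\sqrt{e_i}\le i\epsilon/4+G\sqrt i$. For $i=\lceil16G^2/\epsilon^2\rceil$ it follows that $\|w_i\|>i\epsilon$ with probability at most $1/4$. In that case we restart.
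\end{proof}

\begin{theorem}\label{rand_up}
For $G$-Lipschitz $\gamma$-quasar-convex functions, a randomized algorithm finds a $(\delta,\epsilon)$-Goldstein stationary point with $\Oh\big(\frac{G^2}{\epsilon^2}(\frac R{\gamma\delta})^{2/3}\big)$ queries.
\end{theorem}

\begin{proof}
Use \eqref{sg} to bring the gap down to $K\delta\epsilon$, and then apply Lemma \ref{step} at most $8K+1$ times. For $K\ge1$ the expected number of queries is
\begin{equation}\label{two}
\Oh\left(\frac{G^2}{\epsilon^2}\Big(\frac{R^2}{\gamma^2\delta^2K^2}+K\Big)\right).
\end{equation}
Take $K=(R/(\gamma\delta))^{2/3}$ and apply Markov's inequality.
\end{proof}

\begin{remark}
This is the two-stage approach, which \citet[Theorem 6]{KSb} applied to non-smooth convex functions. Theorems \ref{near_up} and \ref{rand_up} also hold with the stochastic oracle. Indeed, \eqref{sg} then holds in expectation, so Markov's inequality applies to a random iterate. For the second stage, \citet[Proposition 2 and Corollaries 6, 9]{CMO} obtain $\E\dist(0,\partial_\delta f(x))\le\epsilon$ from a gap $\Delta\ge\delta\epsilon$ with $\Oh(G^2\Delta/(\delta\epsilon^3))$ stochastic queries.
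\end{remark}

\section{Lower Bounds for Non-smooth Quasar-Convex Functions}

Rescaling the argument and the value of $f$ shows that each complexity depends only on $\gamma$, $G/\epsilon$ and $R/\delta$, and is nondecreasing in the last two. In the constructions we therefore fix $\delta$ and $\epsilon$ to be numerical constants.

\subsection{A Reduction to Non-convex Traps}

We begin with a finite version of the usual random rotation argument (see e.g.\ \citealp{Carmon}). Let $i_1,\dots,i_n$ be independent and uniform in $\{1,\dots,Q\}$. For $x\in\R^{n\times Q}$, the \textit{selected coordinates} are $z_j(x)=x_{j,i_j}$. Let $F$ be a function on $\R^{n\times Q}$ that depends on these indices, and fix $\bar r,\theta>0$.

We say that $x$ is \textit{quiet} for $S\subseteq\{1,\dots,n\}$ if $\|x\|>\bar r$, or if $|z_j(x)|\le\theta$ for all $j\notin S$. A \textit{disclosure rule} starts from $S=\emptyset$. At each query $x$ it enlarges $S$ to a set $S'$, using only $x$, $S$ and $(i_j)_{j\in S}$. The rule is \textit{valid} if, whenever $x$ is quiet for $S$, the germ of $F$ at $x$ is determined by $x$, $S$ and $(i_j)_{j\in S'}$. We call $j\notin S$ \textit{hidden}.

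\begin{lemma}\label{hide}
Fix a valid rule and let $Q\ge10T\bar r^2/\theta^2$. For any algorithm that makes $T$ queries to $F$, with probability at least $0.9$ each query is quiet for the set disclosed before it.
\end{lemma}

\begin{proof}
Consider an ideal run that answers each query from the disclosed indices as if the query were quiet, and arbitrarily if this is inconsistent. In this run the hidden indices are uniform given the past and the current query. A query of norm at most $\bar r$ has at most $\bar r^2/\theta^2$ entries of magnitude above $\theta$, so it fails to be quiet with probability at most $\bar r^2/(\theta^2Q)$. If all ideal queries are quiet, the real run equals the ideal run.
\end{proof}

The functions that we can embed may be very far from quasar-convex below a level $B$.

\begin{definition}
A $(\gamma,B,D,\rho)$-trap is a $D$-Lipschitz function $h\ge0$ with a zero $x^*$ such that $\|x^*\|\le\rho$ and $\dot h\ge\max\{h-B,\,-\gamma B\}$ a.e.
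\end{definition}

We pair a trap with a hard convex function $N$ in separate variables. The radial derivative of $N$ makes up for the lack of quasar-convexity of the trap. The part of the trap below level $B$ is switched off close to the set $\{N\le0\}$, which the algorithm cannot reach in time.

\begin{theorem}\label{reduce}
Let $\gamma\in(0,1]$, and let $T$ be a positive integer. Suppose that
\begin{equation}\label{cond}
\delta+\frac BD\le\frac\rho{12},\qquad T\le\frac{D^2\rho^2}{32\gamma^2B^2}.
\end{equation}
There is a random convex function $N$ with the following properties, where $Z=\{N\le0\}$ and $y$ is called far if $\dist(y,Z)>\rho/12$.

(1). For any algorithm that makes $T$ queries to $N$, all queries are far with probability at least $0.9$.

(2). For every $(\gamma,B,D,\rho)$-trap $h$ and every realization of $N$, the function
\begin{equation}\label{embed}
f(x,y)=N(y)_++(h(x)-B)_++\min\{h(x),\,B,\,D\dist(y,Z)\}
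\end{equation}
is $4D$-Lipschitz and $\gamma$-quasar-convex w.r.t.\ a point of norm at most $2\rho$.

(3). If $y$ is far, then $f=h+N$ on a neighborhood of $\Ball((x,y),\delta)$. If moreover $(x,y)$ is $(\delta,\epsilon)$-stationary for $f$ in either sense, then so is $x$ for $h$.
\end{theorem}

\begin{proof}
We use the function of \citet{NY}. Let $n=2T$, $a=\rho/(2\sqrt n)$, $a_j=a(1-\frac j{2n})$, and
\[
N(y)=D\max\Big\{\max_{j\le n}\big(a_j-z_j(y)\big),\ 2\|y\|-3\rho\Big\}.
\]
Let $y^*$ have all selected coordinates equal to $2a$ and all other coordinates zero. Then $\|y^*\|=\rho$, and $N(y^*)\le-Da\le-2\gamma B$ by \eqref{cond}.

(1). Take $\bar r=4\rho$ and $\theta=a/(8n)$, and disclose the smallest hidden $j$ at each query. If $\|y\|>4\rho$, only the piece $2\|y\|-3\rho$ is active. At any other quiet point, the piece of the smallest hidden $j$ strictly exceeds the other hidden pieces. So the rule is valid, and Lemma \ref{hide} applies for large $Q$.

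It remains to see that quiet queries are far. This is clear if $\|y\|>4\rho$, since $Z\subseteq\Ball(0,3\rho/2)$. Otherwise at least $n/2$ selected coordinates of $y$ are at most $a/4$, while on $Z$ all selected coordinates are at least $a/2$. Hence $\dist(y,Z)\ge\frac a4\sqrt{n/2}>\rho/12$.

(2). The sum of the last two terms of \eqref{embed} is $1$-Lipschitz in each of $h(x)$ and $\varphi(y)=D\dist(y,Z)$. So $f$ is $4D$-Lipschitz. Also $f\ge0=f(x^*,y^*)$.

Where $y\in Z$ we have $f=(h-B)_+$, and so $\dot f\ge f$ a.e. Where $y\notin Z$, convexity gives $\dot N\ge N+2\gamma B$ and $\dot\varphi\ge0$. If $h>B$, the last two terms of \eqref{embed} sum to $h$ or to $h-B+\varphi$, with radial derivative at least $h-B$. If $h\le B$, they sum to $h$ or to $\varphi$, with radial derivative at least $-\gamma B$. In both cases
\[
\dot f\ge N+(h-B)_++\gamma B\ge\gamma f.
\]

(3). By \eqref{cond}, $\varphi>B$ and $N>0$ on a neighborhood of $\Ball(y,\delta)$. There $f=h+N$, and so $\partial f\subseteq\partial h\times\partial N$.
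\end{proof}

\begin{corollary}\label{transfer}
Assume \eqref{cond} and fix one of the two criteria. Suppose that there is a random $(\gamma,B,D,\rho)$-trap on which every $T$-query algorithm succeeds with probability at most $0.2$. Then the randomized complexity for $\gamma$-quasar-convex functions with $G=4D$ and $R=2\rho$ exceeds $T$.
\end{corollary}

\begin{proof}
Draw $h$ and $N$ independently and run a $T$-query algorithm on $h(x)+N(y)$. Conditioning on $h$ shows that all queries are far with probability at least $0.9$. Conditioning on $N$ shows that the $x$-part of the output fails for $h$ with probability at least $0.8$. When both happen, part (3) shows that the run on \eqref{embed} is the same and fails. So the average success probability on \eqref{embed} is at most $0.3$.
\end{proof}

\subsection{Finding Near-Stationary Points}

Our first trap adapts an idea of \citet{KSa}: a hidden descending channel starts at a point that is hard to locate. We make the channel a very wide cone in order to control the radial derivative.

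\begin{theorem}\label{near_low}
If $\epsilon\le cG$ and $\delta\le cR$, every randomized algorithm needs $\Omega\big(\frac{G^2R^2}{\gamma^2\delta^2\epsilon^2}\big)$ queries to find a $(\delta,\epsilon)$-near-stationary point of a $G$-Lipschitz $\gamma$-quasar-convex function.
\end{theorem}

\begin{proof}
Fix $T$, and let $M=20T$ and $\theta=\gamma/50$. For $0\le i\le M$ let $I_i=[c_i-r_i,c_i+r_i]$, where $r_i=4^{-i}\theta$, $c_0=0$, and $c_{i+1}=c_i\pm r_i/2$ with independent uniform signs. Define $q:\R\to[0,\infty)$ by $q(z)=|z|$ outside $I_0$, $q=r_i$ at the endpoints of $I_i$, $q(c_M)=0$, and linear interpolation. Its slopes lie in $[-3,-3/5]$ to the left of $c_M$ and in $[3/5,3]$ to the right. Also $q'(z)(z-c_M)\ge q(z)-\theta$ a.e.

Let $v$ be a uniformly random standard basis vector of $\R^Q$, with $Q\ge40T/\theta^2$, and let $\eta=\theta r_M/4$. For $x=(z,w)\in\R\times\R^Q$ define
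\[
p=\sqrt{q(z)^2+\|w\|^2},\qquad\ell=\ip vw+\eta-\theta p,\qquad H=8+p-3\ell_+,\qquad h=H_+.
\]
We identify $v$ with $(0,v)$.

\textit{The function $h$ is a $(\gamma,9,7,9)$-trap.} The function $H$ is $7$-Lipschitz and is negative at $x^*=(c_M,8v)$. We have
\[
\dot p=\frac{q(z)q'(z)(z-c_M)+\|w\|^2-8\ip vw}{p}\ge p-\theta-\frac{8\ip vw}p.
\]
Where $\ell\le0$ we have $\ip vw\le\theta p$, so $\dot H=\dot p\ge p-9\theta\ge\max\{H-9,-9\gamma\}$. Where $\ell>0$,
\[
\dot H=(1+3\theta)\dot p-3\ip vw+24\ge(1+3\theta)(p-9)-3\ip vw+24\ge H.
\]
Together with $\dot h=0$ a.e.\ on $\{h=0\}$, this proves the claim.

\textit{All subgradients of $H$ have norm at least $1/2$.} Each has the form $(1+3\lambda\theta)g-3\lambda v$ with $g\in\partial p$ and $\lambda\in[0,1]$. If $\ell>0$, then $\lambda=1$, and the component along $v$ is at most $1+3\theta-3<-1$. If $\ell\le0$, then $p>0$ and $g=(\sigma q(z),w)/p$ with $\sigma\in\partial q(z)$. Hence $\|g\|\ge3/5$ and $\ip gv\le\theta$. The component along $g$ is then at least $\|g\|-3\theta/\|g\|\ge1/2$.

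\textit{The channel stays hidden.} Run an algorithm for $T$ queries on $8+p$, which does not depend on $v$. If $z\notin I_i$, the germ of $q$ at $z$ is determined by the first $i$ signs. At each query, reveal further signs until the last revealed interval excludes $z$ or no sign is left. The two candidates for the next interval are disjoint, so each query reveals at most two signs in expectation. By Markov's inequality, no query has $z\in I_M$ with probability at least $0.9$. Also, with probability at least $1-4T/(\theta^2Q)\ge0.9$, all queries have $\ip vw\le\theta\|w\|/2$.

When both events occur, every query has $p\ge r_M$ and hence $\ell<0$. The run on $h$ is then the same. Every query has $H\ge8$, so $h=H$ on a neighborhood of the unit ball around it. No query is therefore $(1,1/4)$-near-stationary.

Finally, apply Corollary \ref{transfer} with radius $1$, tolerance $1/4$, $B=9$, $D=G/(16\epsilon)$, $\rho=R/(2\delta)$, and the largest $T$ allowed by \eqref{cond}.
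\end{proof}

\subsection{Finding Goldstein Stationary Points: Deterministic Setting}

The resisting oracles of \citet{Jordan} and \citet{KSb} always return the same gradient, and they fit a function to these answers afterwards. Such answers are too far from radial at distant queries to come from a trap. We need answers that vary slowly, never vanish, and point outwards far from the origin. Brouwer's theorem rules out such a field on $\R^d$, but one exists in infinite dimension.

\begin{theorem}[\citealp{Nowak,BS}]\label{retract}
For some numerical constant $\Lambda\ge1$, there is a $\Lambda$-Lipschitz map from the closed unit ball of $\ell_2$ to its unit sphere that fixes every point of the sphere.
\end{theorem}

\begin{theorem}\label{det_low}
If $\epsilon\le cG$ and $\delta\le cR$, every deterministic algorithm needs $\Omega\big(\frac{G^2R^2}{\delta^2\epsilon^2}\big)$ queries to find a $(\delta,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz star-convex function. The same bound therefore holds for every $\gamma\in[0,1]$.
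\end{theorem}

\begin{proof}
Let $\kappa=40\Lambda$. Compose $x\mapsto x/\kappa$, the projection onto the unit ball, and the map of Theorem \ref{retract}. This gives a $\frac1{40}$-Lipschitz unit vector field $\Pi$ on $\ell_2$ with $\Pi(x)=x/\|x\|$ for $\|x\|\ge\kappa$.

\textit{The adversary.} It answers $T$ queries in $\R^{2T+1}$ and maintains a linear isometry $J$ from a subspace $V$, initially $\{0\}$, into $\ell_2$. Given $x_t$, it extends $J$ so that $x_t\in V$. It then extends $J$ again so that $\Pi(Jx_t)=Jg_t$ for some $g_t\in V$. Each query adds at most two dimensions. The $g_t$ are unit vectors with
\begin{equation}\label{field}
\|g_s-g_t\|\le\|x_s-x_t\|/40,\qquad g_t=x_t/\|x_t\|\ \text{ if }\|x_t\|\ge\kappa.
\end{equation}
The answer is the germ at $x_t$ of $\max\{3+\ip{g_t}{x-x_t},\ 2\|x\|-4\kappa\}$.

\textit{A trap that fits the answers.} Choose a unit vector $v$ orthogonal to the final $V$. Choose $r\in(0,1]$ so that the balls $\Ball(x_t,r)$ around distinct queries are disjoint. Outside these balls put $H(x)=3-\ip vx$. In $\Ball(x_t,r)$ put
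\[
H(x)=3+\operatorname{median}\Big\{\ip{g_t}{x-x_t},\ -\ip vx-\tfrac{r-\|x-x_t\|}{10},\ -\ip vx+\tfrac{r-\|x-x_t\|}{10}\Big\}.
\]
Then $H$ is continuous and $1.1$-Lipschitz, and it equals $3+\ip{g_t}{x-x_t}$ near $x_t$. Hence $h=\max\{H,\,2\|x\|-4\kappa,\,0\}$ agrees with every answer. It vanishes at $x^*=3v$.

Where one of the two convex pieces is active, $\dot h\ge h$. Where $H$ is active, the bound $H\le\|x\|+4$ gives $\|x\|\le4\kappa+4$. There $h\le4\kappa+8$ and $\dot h\ge-2(4\kappa+7)$. So $h$ is a $(1,13\kappa,2,3)$-trap.

\textit{No query is stationary.} We have $H>0$ on $\Ball(x_t,2)$. At almost every $x$ in this ball, $\nabla h(x)$ is of one of three kinds:
\begin{itemize}
\item a vector within $1/10$ of $-v$;
\item some $g_s$ with $\|x_s-x_t\|\le3$, which is within $1/10$ of $g_t$ by \eqref{field};
\item $2x/\|x\|$ with $\|x\|>2\kappa$, in which case $g_t=x_t/\|x_t\|$ is within $1/10$ of $x/\|x\|$.
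\end{itemize}
Since $g_t\perp v$, in each case $\ip{\nabla h}{g_t-v}\ge1-\sqrt2/10$. Thus $\dist(0,\partial_1h(x_t))>1/2$.

\textit{Conclusion.} Apply Theorem \ref{reduce} with $\gamma=1$, radius $1$, $B=13\kappa$, $D=G/(8\epsilon)$, $\rho=R/(2\delta)$, and the largest $T$ allowed by \eqref{cond}. Answer each query $(x_t,y_t)$ of the given algorithm with the sum of the adversary's germ and the germ of $N$. The algorithm and the adversary together form an algorithm that queries $N$. By part (1), all its queries are far for some realization of $N$. Fix this realization and build $h$ from the resulting run. By parts (2) and (3), the function \eqref{embed} is star-convex and produces the same run, and no query is $(1,1/2)$-Goldstein stationary.
\end{proof}

\subsection{Finding Goldstein Stationary Points: Randomized Setting}

We now construct a chain of $K$ blocks, each of which costs $m$ queries. For general Lipschitz functions, a lower bound of the corresponding order is due to \citet{Korn}, who proves it for zero-respecting algorithms and notes that it extends to all randomized algorithms. We also need the radial inequality and a minimizer of small norm, so we give our own construction.

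Fix integers $m\ge1$ and $K\ge3$ with $\log K\le m$. For $\zeta\in\R^{3m}$ with sorted entries $\zeta_{(1)}\ge\dots\ge\zeta_{(3m)}$, define
\[
s(\zeta)=\frac1{\sqrt m}\sum_{i=m+1}^{2m}\zeta_{(i)},\qquad\mu(\zeta)=\sqrt m\,\zeta_{(2m)},\qquad t(\zeta)=\max\{\mu(\zeta),\,s(\zeta)-1\}.
\]
Then $s$ is $1$-Lipschitz, $t$ is $\sqrt m$-Lipschitz, and $s-1\le t\le s$. The functions $s$ and $\mu$ are positively homogeneous. Let $e=(1,\dots,1)/\sqrt m$, so that $\|e\|=\sqrt3$. Adding $\lambda e$ to $\zeta$ adds $\lambda$ to each of $s,\mu,t$. The order statistic $\mu$ will reveal one coordinate per query, while $s$ measures progress in a way that is stable over a ball.

Take $n=3mK$ selected coordinates and split them into blocks $z^1(x),\dots,z^K(x)\in\R^{3m}$. Let $\theta=1/(100m^{3/2})$, define $o\in\R^{3m}$ by $o_j=5j\theta$, and put $\zeta^k=z^k(x)+o$. Write $s_k,\mu_k,t_k$ for the values at $\zeta^k$, and define
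\[
a_k=(s_k-1)_+,\qquad r_k=\|(a_k,\dots,a_K)\|,\qquad b_k=(-s_k-1)_+,\qquad\beta=\|(b_1,\dots,b_K)\|.
\]
The vectors $a$ and $b$ are $1$-Lipschitz functions of $x$. With $\psi(r)=r+\sqrt m\,(r-2)_+$, let
\[
P_k=K-k-t_k-\psi(r_k),\qquad H=\max_{k\le K}P_k+\beta.
\]
The function $H$ is $4\sqrt m$-Lipschitz. Finally, set
\[
\tau=\frac K{\sqrt m}+4,\qquad\rho_0=\sqrt{3K}\,\tau,\qquad\rho_1=\rho_0+176\sqrt m,
\]
\[
W(x)=8\sqrt m\,(\|x\|-2\rho_1),\qquad h=\max\{H,W,0\}.
\]

\begin{lemma}\label{chain1}
The function $h$ is a $(\gamma,K,8\sqrt m,\rho_0)$-trap for every $\gamma$. Moreover, $\dot H\ge0$ a.e.\ on $\{H>0\}$, and $W>\max\{H,0\}$ when $\|x\|>5\rho_1$.
\end{lemma}

\begin{proof}
Let $x^*$ be supported on the selected coordinates, with $\zeta^k=\tau e$ for all $k$. Then $\|x^*\|\le\rho_0$. At $x^*$ we have $t_k=\tau$, $\beta=0$ and $\psi(r_k)\ge\sqrt m(\tau-3)\ge K$. So $H(x^*)\le0$ and $h(x^*)=0$. It follows that $H(x)\le4\sqrt m(\|x\|+\rho_1)$, which gives the last claim.

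Homogeneity gives $\dot s_k=s_k-\tau$ and $\dot\mu_k=\mu_k-\tau$. Therefore, almost everywhere,
\[
\dot t_k\le s_k-\tau\le t_k+1-\tau,\qquad\dot\beta\ge\beta,
\]
\[
\dot r_k=\frac1{r_k}\sum_{i\ge k}a_i(a_i+1-\tau)\le r_k+1-\tau\quad\text{if }r_k>0,
\]
and $\dot r_k=0$ if $r_k=0$. Let $k$ attain the maximum in $H$.

If $r_k\le2$, then $s_k\le3$ and $\dot r_k\le0$. So $\dot P_k\ge\max\{0,-t_k\}\ge\max\{0,P_k-K\}$.

If $r_k>2$, the radial derivative of $\psi(r_k)$ is at most
\[
(1+\sqrt m)(r_k+1-\tau)\le\psi(r_k)-\sqrt m(\tau-3)\le\psi(r_k)-K,
\]
so $\dot P_k\ge P_k$. In both cases $\dot H\ge\max\{0,H-K\}$ where $H>0$. Finally, $\dot W\ge W-W(x^*)\ge W$ by convexity.
\end{proof}

The next lemma finds a single direction that decreases every piece that is active anywhere in a ball. Its length grows like $\sqrt{1+(\log K)/m}$. The same $\sqrt{\log K}$ appears in the embedding of trees into Hilbert space by \citet{Bourgain}, which suggested the use of the tail norms $r_k$.

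\begin{lemma}\label{chain2}
If $h>0$ on $\Ball(x,1/4)$, then $x$ is not $(1/5,1/250)$-Goldstein stationary for $h$.
\end{lemma}

\begin{proof}
Below, $y$ ranges over $\Ball(x,1/4)$. We repeatedly use that if $p\neq0$ and $\|p-p'\|\le\|p\|/2$, then the cosine of the angle between $p$ and $p'$ is at least $1/2$.

For $v\in[0,\infty)^K$, let $V$ be supported on the selected coordinates with $z^k(V)=v_ke$. Along $V$, both $s_k$ and $t_k$ grow at rate $v_k$, so $\beta$ and all $P_k$ are nonincreasing. We claim that for a suitable $v$,
\begin{equation}\label{dir}
\|V\|\le11,\qquad\ip{\nabla H(y)}V\le-\tfrac12\quad\text{for a.e.\ $y$ with $H(y)>0$.}
\end{equation}

If $\beta(x)\ge1$, take $v=b(x)/\beta(x)$. The derivative of $\beta$ at $y$ along $V$ is $-\ip{b(y)}v/\beta(y)\le-1/2$, which proves \eqref{dir}.

Now suppose that $\beta(x)<1$. Let $k_1$ be the first index with $r_{k_1}(x)<1$, or $K+1$ if there is none. Take
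\[
v_i=\frac{\omega_i\,a_i(x)}{\max\{r_i(x),1\}}+\mathbf 1\{k_1\le i\le k_1+6\},\qquad
\omega_i=\begin{cases}1,&r_i(x)\le3,\\1/\sqrt m,&3<r_i(x)\le K+4,\\0,&\text{otherwise.}\end{cases}
\]
We bound the squared norm of the first term, with all quantities evaluated at $x$. Indices with $r_i\le3$ contribute at most $9$. Indices with $3<r_i\le K+4$ form an interval. For all but the last of them we use $a_i^2/r_i^2=1-r_{i+1}^2/r_i^2\le2\log(r_i/r_{i+1})$. This telescopes, so the interval contributes at most $(1+2\log K)/m\le3$. Hence $\|V\|\le\sqrt3(\sqrt{12}+\sqrt7)<11$.

Let $H(y)>0$, and let $k$ attain the maximum at $y$. Since $\beta(y)<5/4$, we have $t_k(y)>-13/4$. The inequality $H(y)>0$ then gives $r_k(y)<K+7/2$, so $r_k(x)\le K+4$. There are two cases.
\begin{itemize}
\item Let $k<k_1$. Then $r_k(x)\ge1$, and $v_i\ge\omega_ka_i(x)/r_k(x)$ for all $i\ge k$. So the derivative of $r_k$ at $y$ along $V$ is $\sum_{i\ge k}a_i(y)v_i/r_k(y)\ge\omega_k/2$. The slopes of $\psi$ at $r_k(y)$ are at least $1/\omega_k$, because $r_k(x)>3$ implies $r_k(y)>2$. Thus $P_k$ decreases at rate at least $1/2$.
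\item Let $k\ge k_1$. We have $r_{k_1}(y)<5/4$ and $t_{k_1}(y)<9/4$, so
\[
K-k_1-\tfrac72<P_{k_1}(y)\le P_k(y)<K-k+\tfrac{13}4.
\]
Hence $k\le k_1+6$ and $v_k\ge1$. Thus $P_k$ decreases at rate at least $1$.
\end{itemize}
This proves \eqref{dir}.

Put $u=-V/11$. If $W\le0$ on the whole ball, then $h=H$ there and $\ip{\nabla h}u\ge1/22$ a.e., and we are done. Otherwise $\|y\|>2\rho_1-1/2$ on the ball and $\|x-x^*\|\ge\rho_1$. Let $\xi=(x-x^*)/\|x-x^*\|$. Since $\|(x-x^*)-y\|\le\|y\|/2$, we have $\ip{\nabla W(y)}{u+4\xi}\ge8\sqrt m$. Where $H(y)>0$, Lemma \ref{chain1} gives $\ip{\nabla H(y)}{x-x^*}\ge-\sqrt m$ a.e. There
\[
\ip{\nabla H(y)}{u+4\xi}\ge\frac1{22}-\frac{4\sqrt m}{\rho_1}\ge\frac1{44}.
\]
As $\|u+4\xi\|\le5$, we conclude that $\dist(0,\partial_{1/5}h(x))\ge1/220$.
\end{proof}

\begin{lemma}\label{chain3}
For large $Q$, any algorithm with $T\le m(K-1)$ queries finds a $(1/5,1/250)$-Goldstein stationary point of $h$ with probability at most $0.1$.
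\end{lemma}

\begin{proof}
We use Lemma \ref{hide} with $\bar r=5\rho_1$. The rule keeps a current block $k_0$, initially $1$. All earlier blocks are disclosed, fewer than $m$ coordinates of block $k_0$ are disclosed, and later blocks are hidden. Given a query $x$, form $\hat\zeta$ from $\zeta^{k_0}$ by replacing each hidden entry $j$ with $o_j$, and let $\nu=\hat\zeta_{(2m)}$. At most one hidden $j$ in this block has $|o_j-\nu|\le2\theta$, and we disclose it. If the block now has $m$ disclosed coordinates, we disclose the rest of it and advance $k_0$.

We check that the rule is valid. If $\|x\|>\bar r$, then $h=W$ near $x$. Let $x$ be any other quiet query, and let $k_0$ be the current block before it. In each block $k\ge k_0$, more than $2m$ entries of $\zeta^k$ have magnitude at most $1/(4\sqrt m)$. Hence
\begin{equation}\label{small}
|s_k|\le\tfrac14,\qquad|\mu_k|\le\tfrac14\qquad(k\ge k_0).
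\end{equation}
Near $x$ we therefore have $a_k=b_k=0$ and $t_k=\mu_k$ for $k\ge k_0$, and $P_k<P_{k_0}$ for $k>k_0$. So the germ of $H$ is determined by the earlier blocks and the germ of $\mu_{k_0}$.

Now $|\zeta^{k_0}_{(2m)}-\nu|\le\theta$. A hidden entry with $o_j>\nu+2\theta$ is strictly above $\zeta^{k_0}_{(2m)}$, and one with $o_j<\nu-2\theta$ is strictly below it. Thus, near $x$, $\zeta^{k_0}_{(2m)}$ is an order statistic of known rank among the disclosed entries. The rule is valid.

With probability at least $0.9$ all queries are quiet. Each advance of $k_0$ takes at least $m$ queries, so $k_0\le K-1$ before every query. If $\|x\|\le\bar r$, then \eqref{small} gives $H\ge P_{k_0}\ge K-k_0-1/2>0$ on $\Ball(x,1/4)$. Otherwise $W>0$ on this ball. Lemma \ref{chain2} applies in both cases.
\end{proof}

We can now show that the two-stage approach is optimal.

\begin{theorem}\label{rand_low}
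Suppose that
\begin{equation}\label{range}
\epsilon\le c\gamma G,\qquad\delta\le c\sqrt\gamma\,R,\qquad\log\frac R{\gamma\delta}\le c\,\frac{G^2}{\epsilon^2}.
\end{equation}
Then every randomized algorithm needs $\Omega\big(\frac{G^2}{\epsilon^2}(\frac R{\gamma\delta})^{2/3}\big)$ queries to find a $(\delta,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz $\gamma$-quasar-convex function.
\end{theorem}

\begin{proof}
Let $m=\lfloor(G/(8000\epsilon))^2\rfloor$, $\rho=R/(10\delta)$ and $K=\lfloor(\rho/\gamma)^{2/3}\rfloor$. For small $c$, \eqref{range} gives $\sqrt m\ge4/\gamma$, $\gamma\rho^2\ge14^3$, $K\ge3$ and $\log K\le m$. Hence
\[
\rho_0\le\frac{\sqrt3}4\rho+7\Big(\frac\rho\gamma\Big)^{1/3}\le\rho,\qquad\frac15+\frac K{8\sqrt m}\le\frac\rho{20}+\frac\rho{32}\le\frac\rho{12}.
\]
Take $B=K$, $D=8\sqrt m$ and $T=m(K-1)$. Since $K^3\le\rho^2/\gamma^2$, condition \eqref{cond} holds with radius $1/5$. By Lemmas \ref{chain1} and \ref{chain3} and Corollary \ref{transfer}, more than $T$ queries are needed at radius $1/5$ and tolerance $1/250$. The two ratios of this instance are $4D\cdot250\le G/\epsilon$ and $2\rho\cdot5=R/\delta$, as required.
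\end{proof}

\begin{remark}
The second condition in \eqref{range} is necessary up to the constant, because Theorem \ref{det_up} gives a better bound when $\delta\gg\sqrt\gamma R$. The next section shows the same for the third condition.
\end{remark}

\section{Extension to Exponentially Small Radii}\label{sec_ext}

In this section $f$ is an arbitrary $G$-Lipschitz function. The idea is that a long descent path must be nearly straight at some scale, and there we can extrapolate instead of descending. Arguments of this type are known in metric geometry as coarse differentiation \citep{EFW}.

Count one use of Lemma \ref{step}, or one additional query, as a unit of cost. An \textit{$(\ell,s,M)$-procedure}, started at any $x$, does one of two things. It either halts with a certified $(\delta,\epsilon)$-Goldstein stationary point at cost at most $2M$, or returns $x'$ and $f(x')$ with $\|x'-x\|\le\ell$ and $f(x')\le f(x)-s\ell$ at cost at most $M$.

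\begin{lemma}\label{boost}
Let $M\ge16$, $\eta>0$ and $J=\lceil8G^2/\eta^2\rceil$. From an $(\ell,s,M)$-procedure one can build a $(2^J\ell,\ s-2\eta,\ \frac{15}{16}2^JM)$-procedure.
\end{lemma}

\begin{proof}
Let $\mathsf P_0$ be the given procedure. Define $\mathsf P_{j+1}(x)$ as follows. Compute $x'=\mathsf P_j(x)$ and query $y=2x'-x$. If
\begin{equation}\label{test}
f(y)\le f(x')-(s-2\eta)2^j\ell,
\end{equation}
return $y$. Otherwise return $x''=\mathsf P_j(x')$. Everything halts as soon as a certificate is found.

Consider a run of $\mathsf P_j$ that returns a point. Write its displacement as $2^j\ell w$, and its number of calls to $\mathsf P_0$ as $(1-\phi)2^j$. If \eqref{test} holds, we regard the extrapolation as a second half with the same $w$ as the first half and with $\phi=1$. Then $w$ and $\phi$ are always the averages of their values on the two halves. By induction, $\|w\|\le1$ and $f$ decreases by at least $(s-2\eta\phi)2^j\ell$. We claim also that
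\begin{equation}\label{pot}
\|w\|^2\le1-\frac{j\eta^2}{4G^2}(1-4\phi).
\end{equation}

This is clear if $j=0$ or $\phi\ge1/4$. Consider a run of $\mathsf P_{j+1}$ with $\phi<1/4$, and let $w_1,w_2$ belong to its halves. The second half has $\phi<1/2$. So the test \eqref{test} failed, and $f(x'')\le f(x')-(s-\eta)2^j\ell$. It follows that $f(y)-f(x'')\ge\eta2^j\ell$. Since $x''-y=2^j\ell(w_2-w_1)$, we get $\|w_2-w_1\|\ge\eta/G$. The parallelogram law and the induction hypothesis give
\[
\|w\|^2=\frac{\|w_1\|^2+\|w_2\|^2}2-\frac{\|w_2-w_1\|^2}4\le1-\frac{j\eta^2}{4G^2}(1-4\phi)-\frac{\eta^2}{4G^2},
\]
which implies \eqref{pot} for $j+1$.

For $j=J$, \eqref{pot} forces $\phi\ge1/8$. A run of $\mathsf P_J$ makes fewer than $2^J$ extrapolation queries. If it returns a point, its cost is at most $\frac782^JM+2^J\le\frac{15}{16}2^JM$. If it halts, its cost is at most $(2^J+1)M+2^J\le\frac{15}82^JM$.
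\end{proof}

\begin{theorem}\label{extra}
For a numerical constant $c>0$, let $\sigma(K)=\exp\big(-c\,(\epsilon^2G^{-2}\log K)^{1/3}\big)$.

(1). If $f$ is $G$-Lipschitz and $f(x_0)-\inf f\le K\delta\epsilon$ with $K\ge1$, a randomized algorithm finds a $(\delta,\epsilon)$-Goldstein stationary point with $\Oh\big(\frac{G^2}{\epsilon^2}K\sigma(K)\big)$ expected queries.

(2). If $f$ is $G$-Lipschitz and $\gamma$-quasar-convex, then $\Oh\big(\frac{G^2}{\epsilon^2}K_0\,\sigma(K_0)^{2/3}\big)$ expected queries suffice, where $K_0=(R/(\gamma\delta))^{2/3}$.
\end{theorem}

\begin{proof}
(1). Let $S=\lfloor(2^{-14}\epsilon^2G^{-2}\log_2K)^{1/3}\rfloor$. If $S=0$, repeating Lemma \ref{step} is enough. Otherwise view that lemma as a $(\delta,\epsilon/8,16)$-procedure, and apply Lemma \ref{boost} $S$ times with $\eta=\epsilon/(32S)$. Here $J\le2^{14}G^2S^2/\epsilon^2$, so $2^{JS}\le K$. We obtain a
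\[
\big(2^{JS}\delta,\ \epsilon/16,\ 16\,(15/16)^S2^{JS}\big)\text{-procedure}.
\]
When iterated, it returns a point at most $16K2^{-JS}$ times before it halts. The total cost is $\Oh(K(15/16)^S)$, and each unit takes $\Oh(G^2/\epsilon^2)$ queries in expectation given the past.

(2). Use part (1) as the second stage. This replaces the last $K$ in \eqref{two} by $K\sigma(K)$. Take $K=K_0\,\sigma(K_0)^{-1/3}$ and use that $\sigma$ is decreasing.
\end{proof}

\begin{remark}
For fixed $G$, $\epsilon$ and initial gap $\Delta$, part (1) uses $o(1/\delta)$ queries as $\delta\to0$. A lower bound of order $G^2\Delta/(\delta\epsilon^3)$ for the exact oracle can therefore hold only in a range where $\log\frac\Delta{\delta\epsilon}=\Oh(G^2/\epsilon^2)$.
\end{remark}

\section{Conclusion \& Future directions}

We have found the complexity of two notions of stationarity for non-smooth quasar-convex functions. Although these functions are minimized at the convex rate up to factors of $\gamma$, their stationary points are much harder to find. Some cases of the randomized Goldstein problem remain open. First, for fixed $\epsilon$ and $\delta\to0$, we have no lower bound that matches Theorem \ref{extra}. Second, we do not know how far the condition $\epsilon\le c\gamma G$ in \eqref{range} can be relaxed when $\gamma$ is small. Finally, our instances have high dimension, and it would be interesting to know how the complexities behave in moderate dimension.

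\appendix

\section{Formal descriptions of the model}\label{setup}

An algorithm knows the dimension and the parameters $G,R,\gamma,\delta,\epsilon$. Each query is a measurable function of a random seed and the earlier answers, and it may be any point of the space. A deterministic algorithm has no seed. We count the output as the last query, which changes complexities by at most one.

Fix a criterion and an oracle type. The \textit{randomized complexity} is the least $T$ such that, in every dimension, some $T$-query algorithm succeeds with probability at least $2/3$ for every admissible function and every oracle of that type. A function is admissible if it is $G$-Lipschitz and $\gamma$-quasar-convex w.r.t.\ a point of norm at most $R$. The \textit{deterministic complexity} is defined in the same way, with deterministic algorithms that always succeed. All our hard distributions have finite support.

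\section{Discussion of the convex case}

For convex functions, \citet{DD} and \citet{KSb} state bounds that are polynomial in $1/\delta$. The recursive regularization of \citet{AZ}, which \citet{DD} also use, in fact gives a polylogarithmic dependence. We include the argument because our comparison with convex functions relies on it.

\begin{theorem}\label{convex}
If $f$ is convex and $G$-Lipschitz and $\delta\le R/2$, a deterministic algorithm finds a $(\delta,\epsilon)$-near-stationary point with $\Oh\big(\frac{G^2}{\epsilon^2}\log^3\frac R\delta\big)$ queries.
\end{theorem}

\begin{proof}
Let $n=\lceil\log_2(R/\delta)\rceil$, $\lambda=\epsilon/(3n+3)$ and $r_i=2^{-i}R$. Put $y_{-1}=x^*$, and let $y_i$ minimize
\[
F_i=f+\sum_{j=0}^i\frac\lambda{2r_j}\|\cdot-x_j\|^2.
\]
We construct points with $\|x_i-y_{i-1}\|\le r_i$, which holds for $i=0$. Adding a quadratic centered at $x_i$ does not move the minimizer away from $x_i$, so $\|x_i-y_i\|\le r_i$ as well.

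Up to a constant, $F_i=f+\frac\mu2\|\cdot-\bar x\|^2$ for a known point $\bar x$ and a known $\mu\ge\lambda/r_i$. Its minimizer lies in $\Ball(\bar x,G/\mu)$, where its subgradients have norm at most $2G$. On this ball, the projected subgradient method with steps $1/(\mu t)$ has distances $d_t$ to $y_i$ that satisfy $d_{t+1}^2\le(1-2/t)d_t^2+4G^2/(\mu t)^2$. Hence $d_t=\Oh(G/(\mu\sqrt t))$, and $\Oh(G^2/\lambda^2)$ queries produce $x_{i+1}$.

Finally, $\|x_n-y_n\|\le\delta$ and $\|y_n-x_j\|\le r_n+\sum_{i=j}^{n-1}(r_i+r_{i+1})\le3r_j$. Optimality of $y_n$ gives $\dist(0,\partial f(y_n))\le\sum_{j=0}^n\lambda\|y_n-x_j\|/r_j\le\epsilon$.
\end{proof}

\end{document}
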